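# The Sample Size Needed to Sharpen Rank Bounds in Duration Models with Endogenous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaguchi (2021) bounds the regression parameters of an endogenously censored transformation model by comparing pairs of observations. We ask how far these bounds can be tightened and how much data this takes. For covariates with $m$ support points, the sharp set under stochastic monotonicity, the property behind his bounds, is given by inequalities along chains of covariate values. Consider $N$ observations per point and a parameter value whose index has no ties. The smallest violation of the length-$r$ inequalities that a valid confidence set can be guaranteed to detect has exact order $\rho=\sqrt{r\log(em/r)/N}$, provided $\rho\le1$. For the sharp set this is $m/\sqrt n$, where $n=mN$. The lower bound persists in the transformation model itself, with discrete durations allowed, when $\rho\le r^{-\eta}$ for a fixed $\eta>0$. A distribution-free test attains the rate. We also give a point-identified example with continuous covariates in which all valid conditional moment inequalities of order $r$ are uninformative exactly when the censoring rate is at least $1-1/r$.

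## 1 Introduction

Spells of unemployment or survival are often observed incompletely, and the reasons for leaving a study may be related to the length of the spell. If this relation is left unrestricted, covariate effects are usually only partially identified. Sakaguchi (2021) studies this problem in the transformation model
$$Y^*=\Lambda(X'\beta_0+U),\tag{1.1}$$
where the monotone function $\Lambda$ and the distribution of $U$ are unknown. He applies a worst-case argument to the rank property of Han (1987) and obtains an outer set $B_I$, defined by conditional moment inequalities for pairs of observations. He notes that $B_I$ need not be sharp and that his inference method extends to U-statistics of higher order.

This paper gives three results on what can be gained beyond pairs.

First, we find everything that can be learned from the property on which $B_I$ rests, namely that $Y^*$ increases stochastically with the index. For finite covariate support, the sharp set is described by *chain inequalities*, which can be checked by dynamic programming (Theorem 2.1).

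Second, we solve a class of examples with convex support and dropout at time zero (Theorem 2.2). There the chain inequalities are sharp for (1.1) as well, up to a boundary case. When the support is $\mathbb R^k$, they identify $\beta_0$ at every censoring rate below one. In contrast, $B_I$ is the whole parameter space once the censoring rate reaches $1-1/\sqrt2\approx29\%$. All valid conditional moment inequalities of order $r$ are uninformative once it reaches $1-1/r$.

Third, and mainly, we determine the statistical cost of longer chains. With $m$ covariate values, $N$ observations at each, and no ties in the index, the minimax detectable violation of the length-$r$ inequalities has order
$$\rho=\sqrt{r\log(em/r)/N},\tag{1.2}$$
as long as $\rho\le 1$ (Theorems 3.1 and 3.2). Detecting a small violation $\delta$ therefore takes a total sample of order $m\log m/\delta^2$ for pairs and $m^2/\delta^2$ for the sharp set. When $\rho\le r^{-\eta}$ for a fixed $\eta>0$, the lower bound also applies to procedures that use all of (1.1). It is proved with integer-valued durations, under any fixed positive limit on the censoring rate.

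The closest work is Sakaguchi (2021). Szydłowski (2019) and Willems, Beyhum and Van Keilegom (2025) also leave censoring unrestricted, but specify a parametric hazard model and a known link function, respectively. Two special cases of the chain inequalities are known. Chains of length two combine the bounds of Peterson (1976) with a monotone instrument, as in Manski and Pepper (2000) and Blundell et al. (2007). Chains with a constant index give the envelope inequality for missing outcomes (Manski, 2003; Kitagawa, 2021).

The difficult part of (1.2) is that no logarithmic factor can be saved at $r=m$. For nonsmooth functionals such as the $\ell_1$ norm, plug-in methods can be improved by such a factor (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Likewise, a planar path can be detected against pure Gaussian noise even when its signal per site tends slowly to zero (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018). We need to hide a path whose signal per site is constant, and we do so with a multiscale prior on the null hypothesis. Each scale uses the familiar device of matching moments. The way the scales are combined resembles the composition of dual polynomials for AND–OR trees (Bun and Thaler, 2013; Sherstov, 2013).

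Section 2 treats identification and Section 3 treats inference. Section 4 gives numerical examples, and Section 5 concludes. The proofs of the theorems are in Appendices A and B.

## 2 Model and Identification

Section 2.1 sets out the model, Section 2.2 introduces the chain inequalities, and Section 2.3 evaluates them in closed form.

### 2.1 Model

The duration is $Y^*\in[0,\infty)$, the censoring time is $C\in[0,\infty]$, and the covariates have support $\mathcal X\subseteq\mathbb R^k$. We observe $W=(Y_0,D,X)$, where $Y_0=\min\{Y^*,C\}$, $D=1$ if $Y^*<C$, and $D=0$ if $Y^*>C$. The law of $C$ given $(Y^*,X)$ is unrestricted.

A tie $Y^*=C$ may be recorded either way. Sakaguchi sets $D=1$ at ties, although his bounds also allow a censored duration to equal $C$. The convention matters only for Theorem 2.1(b) and its consequences.

Let $P_x$ be the law of $(Y_0,D)$ given $X=x$. We regard $P=(P_x)_{x\in\mathcal X}$ as specified at every $x$. Write $G_x$ for the distribution function of $Y^*$ given $X=x$. The normalized parameter space is $B=\{-1,1\}\times\mathbb R^{k-1}$. We consider two restrictions on the latent duration.

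**Assumption T.** $Y^*=\Lambda(X'\beta+U)$, where $\Lambda$ is nondecreasing and nonconstant and $U$ is independent of $X$.

**Assumption M.** $G_x\le G_{\tilde x}$ pointwise whenever $x'\beta\ge\tilde x'\beta$.

Assumption T is Sakaguchi's model, and it implies Assumption M. The sharp identified sets $B_T(P)$ and $B_M(P)$ consist of the $\beta\in B$ for which some law of $(Y^*,C)$ given $X$ satisfies the respective assumption and generates $P$.

Put $Y_1=Y_0$ if $D=1$ and $Y_1=\infty$ otherwise. For independent observations $i$ and $j$, Sakaguchi's set is
$$B_I=\{\beta\in B:\ P(Y_{1i}\ge Y_{0j}\mid x_i,x_j)\ge\tfrac12\ \text{ whenever }x_i'\beta\ge x_j'\beta\}.$$

More generally, a *conditional moment inequality of order $r$* requires
$$E[\psi(W_1,\dots,W_r,\beta)\mid x_1,\dots,x_r]\ge0\quad\text{for all }x_1,\dots,x_r\in\mathcal X .$$
It is *valid* under an assumption if it holds for every $P$ and every $\beta$ in the corresponding sharp set.

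### 2.2 Identification of the Regression Parameters

For $-\infty\le a\le b<\infty$, define
$$L_x(a,b)=P_x(a<Y_0\le b,\ D=1),\qquad L_x(a,\infty)=P_x(Y_0>a).$$
Each is the probability that the data place $Y^*$ in the corresponding interval.

A *chain of length $r$* consists of points $x_1,\dots,x_r\in\mathcal X$ with $x_1'\beta\ge\dots\ge x_r'\beta$ and times $-\infty=t_0\le t_1\le\dots\le t_{r-1}<t_r=\infty$. It pairs high indices with short durations. Set
$$\Gamma_r(\beta)=\sup_{\text{chains of length }r}\ \sum_{j=1}^rL_{x_j}(t_{j-1},t_j).\tag{2.1}$$
Then $1=\Gamma_1\le\Gamma_2\le\cdots$. Let $\Gamma_\infty=\sup_r\Gamma_r$ and $B_r=\{\beta\in B:\Gamma_r(\beta)\le1\}$.

**Theorem 2.1.**

(a) For any support, $B_T\subseteq B_M\subseteq B_\infty\subseteq\dots\subseteq B_3\subseteq B_2\subseteq B_I$.

(b) If $\mathcal X$ is finite, then $B_M=B_\infty$.

Suppose that $\mathcal X$ has $m$ points. Call $\beta$ *tie-free* if the $m$ values $x'\beta$ are distinct, which holds outside finitely many hyperplanes. Merging consecutive terms with the same $x_j$ cannot decrease the sum in (2.1). For tie-free $\beta$ it therefore suffices to use chains of at most $r$ distinct points, and $\Gamma_\infty(\beta)=\Gamma_m(\beta)$.

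Applying part (b) to subsets of $r$ points shows that $B_r$ is optimal for its order. No order-$r$ inequality valid under Assumption M excludes a tie-free $\beta\in B_r$.

**Remark 2.1.** The size of a violation has a direct interpretation. Censoring a further random fraction $q$ of the population at time zero changes $\Gamma_r$ to $\max\{1,(1-q)\Gamma_r\}$. Thus $1-1/\Gamma_r(\beta)$ is the amount of additional dropout needed to bring $\beta$ into $B_r$.

### 2.3 The Sharp Identified Set under Early Dropout

**Assumption 2.1.**

(i) $\mathcal X$ is either $\mathbb R^k$ or a compact convex set with nonempty interior.

(ii) Assumption T holds at $\beta_0\in B$, with a strictly increasing $\Lambda_0>0$ and an error density $f$.

(iii) Given $(X,U)$, $C=\infty$ with probability $\pi(U)$, and $C=0$ otherwise.

(iv) $\ell=\pi f$ is continuous and unimodal, and $p=\int\ell>0$.

The censoring rate is $1-p$. Let $Q(t)=\sup_a\int_a^{a+t}\ell$, with $Q(\infty)=p$, and let
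$$\Delta(\beta)=\sup\{(\tilde x-x)'\beta_0:\ x,\tilde x\in\mathcal X,\ x'\beta\ge\tilde x'\beta\}\in[0,\infty].$$
This is the largest gap in the true index between two points that $\beta$ fails to order correctly. Define
$$\phi_r(\Delta)=p+(r-1)\,Q\Big(\frac{\Delta}{r-1}\Big)\quad(2\le r<\infty),\qquad\phi_\infty(\Delta)=p+\Delta\max\ell .$$

**Theorem 2.2.** Under Assumption 2.1:

(a) $\beta\in B_I$ if and only if $\iint\ell(u)\ell(\tilde u)\,I[u-\tilde u<\Delta(\beta)]\,du\,d\tilde u\le\frac12$.

(b) $\Gamma_r(\beta)=\max\{1,\phi_r(\Delta(\beta))\}$ for $2\le r\le\infty$.

(c) $\{\beta:\phi_\infty(\Delta(\beta))<1\}\subseteq B_T\subseteq\{\beta:\phi_\infty(\Delta(\beta))\le1\}$.

(d) Let $2\le r<\infty$. If $\phi_r(\Delta(\beta))<1$ or $p\le1/r$, then $\beta$ satisfies every conditional moment inequality of order $r$ that is valid under Assumption T.

If $\mathcal X=\mathbb R^k$, then $\Delta(\beta)=\infty$ for all $\beta\ne\beta_0$. Hence $B_T=B_\infty=\{\beta_0\}$ for every $p>0$, whereas $B_I=B$ for $p\le1/\sqrt2$. Chains of length $r$ identify $\beta_0$ when $p>1/r$. When $p\le1/r$, no valid inequality of order $r$ excludes any parameter value.

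**Remark 2.2.** The set $B_0$ that Sakaguchi (2021, Section 2.3) calls sharp requires only that some completion of the censored durations satisfy the rank property. It can be larger than $B_T$. Take $\mathcal X=\mathbb R^k$, $p<1/2$, and $\Lambda_0$ with range $(1,2)$. Given any $\beta$, choose a strictly increasing $a:\mathbb R\to(0,1-2p)$ and distribute the censored mass as follows:

- mass $p$ is the reflection of the uncensored part about $3/2$;
- mass $a(x'\beta)$ is uniform on $(2,3)$;
- the rest is uniform on $(0,1)$.

Independent completed durations satisfy $P(Y_x\ge\tilde Y_{\tilde x})=\frac12+(\frac12+p)\{a(x'\beta)-a(\tilde x'\beta)\}$. So $B_0=B$, although $\beta_0$ is point identified.

## 3 Inference

We construct a test of the chain inequalities and then show that its rate cannot be improved. All probabilities are conditional on the covariates.

**Assumption 3.1.** $\mathcal X$ consists of $m\ge2$ points, called cells. The observations are independent, and cell $x$ contains $N_x\ge N$ draws from $P_x$.

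Throughout, $n=\sum_xN_x$, $2\le r\le m$, and $\rho$ is given by (1.2).

### 3.1 Test Statistic and Critical Value

Label the cells $1,\dots,m$ in decreasing order of $x'\beta$, breaking ties by a fixed rule. Let $\hat L_x$ be the sample analog of $L_x$. The statistic $\hat\Gamma_r(\beta)$ is the maximum of $\sum_j\hat L_{x_j}(t_{j-1},t_j)$ over chains of at most $r$ cells with strictly increasing labels.

This is a longest-path problem. After sorting, a recursion over time, cell and number of cells used solves it in $O(rmn)$ operations.

Let $\hat\Gamma_r^{V}$ be the same statistic computed from uncensored i.i.d. uniform durations on $(0,1)$, with the same cell sizes. Its law does not depend on $P$ and can be simulated. With $c_{1-\alpha}(\beta)$ denoting its $1-\alpha$ quantile, the confidence set is
$$\widehat{CS}_r=\{\beta\in B:\hat\Gamma_r(\beta)\le c_{1-\alpha}(\beta)\}.$$

### 3.2 Size and Power Properties

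**Theorem 3.1.** Let Assumption 3.1 hold and $\alpha,\gamma\in(0,1)$.

(a) If $\beta\in B_M(P)$, then $\Pr_P(\beta\in\widehat{CS}_r)\ge1-\alpha$.

(b) There is a constant $C_0=C_0(\alpha,\gamma)$ such that, if $\beta$ is tie-free, $\rho\le1$ and $\Gamma_r(\beta)\ge1+C_0\rho$, then $\Pr_P(\beta\in\widehat{CS}_r)\le\gamma$.

Part (a) also holds for continuous covariates if the cells are replaced by groups of observations with consecutive values of $X_i'\beta$. The proof covers this case.

### 3.3 A Lower Bound for All Confidence Sets

The next theorem is our main result.

**Theorem 3.2.** Fix $\gamma,\epsilon\in(0,1)$ and $\eta>0$. There is a constant $c=c(\gamma,\epsilon,\eta)>0$ with the following property. Let Assumption 3.1 hold with $N_x=N$ for all $x$, let $\beta$ be tie-free, and let $\alpha\in(0,1)$.

(a) Suppose that $\rho\le r^{-\eta}$. Let $CS$ be any, possibly randomized, confidence set with $\Pr_P(\beta\in CS)\ge1-\alpha$ whenever $\beta\in B_T(P)$. Then there is a $P$, with integer-valued durations and $\max_xP_x(D=0)\le\epsilon$, such that
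$$-\beta\in B_T(P),\qquad\Gamma_r(\beta)\ge1+c\rho,\qquad\Pr\nolimits_P(\beta\in CS)\ge1-\alpha-\gamma .$$

(b) If $B_T$ is replaced by $B_M$ in both places, the same conclusion holds whenever $\rho\le1$.

The data in part (a) come from a correctly specified transformation model with parameter $-\beta$. The reversed vector $\beta$ violates a chain inequality by at least $c\rho$. Yet the confidence set excludes it with probability at most $\alpha+\gamma$.

For $r=m$ we have $\rho=m/\sqrt n$. This is therefore the minimax rate for the sharp set under Assumption M when $n\ge m^2$. Using Assumption T does not improve the rate when $n\ge m^{2+2\eta}$. We have not optimized the constants, and the proof gives a very small $c$.

## 4 Numerical Examples

Consider Assumption 2.1 with $\pi\equiv p$ and the proportional hazards error distribution $F(u)=1-\exp(-e^u)$. Then
$$Q(t)=p(1-e^{-t})\exp\{-t/(e^t-1)\}.$$
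Each of $B_I,B_2,\dots,B_\infty$ has the form $\{\beta:\Delta(\beta)\le\bar\Delta\}$. For $B_I$, $\bar\Delta=-\log(2p^2-1)$ when $p>1/\sqrt2$. For $B_\infty$, $\bar\Delta=e(1-p)/p$.

**Table 1.** Values of $\bar\Delta$. An entry $\infty$ means that the set equals $B$.

| Censoring rate | $B_I$ | $B_2$ | $B_3$ | $B_\infty$ |
|---|---|---|---|---|
| 10% | 0.48 | 0.30 | 0.30 | 0.30 |
| 27% | 2.72 | 1.05 | 1.02 | 1.01 |
| 40% | $\infty$ | 2.16 | 1.88 | 1.81 |
| 60% | $\infty$ | $\infty$ | 5.18 | 4.08 |

The rate of 27% is that of the heart transplant data in Sakaguchi (2021). In this design, pairs capture almost all of the available gain at that rate. Longer chains matter under heavier censoring.

Under light random dropout the possible gain is limited. Let $f$ be any continuous log-concave density and $\pi\equiv p$. By Theorem 2.2, as $p\to1$ the ratio of the values of $\bar\Delta$ for $B_I$ and $B_\infty$ tends to $\max f/\int f^2$. This is at most $2$: place the mode at zero and integrate $f(u/2)^2\ge f(0)f(u)$.

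## 5 Concluding Remarks

With finitely many covariate values, Sakaguchi's rank bounds can be tightened to a computable set that is sharp under stochastic monotonicity. Inference on this set is valid in finite samples. In the worst case, the required sample size rises from nearly linear to quadratic in the number of cells, and no procedure avoids this.

We have not characterized $B_T$ outside Section 2.3, and we do not treat bounds on $\Lambda$. We also leave open whether Theorem 3.2(a) holds for all $\rho\le1$, or when $\Lambda$ must be strictly increasing.

# Appendix

## A Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** (a) Under Assumption M, the sum along any chain is at most
$$\sum_{j=1}^r\{G_{x_j}(t_j)-G_{x_j}(t_{j-1})\}=1+\sum_{j<r}\{G_{x_j}(t_j)-G_{x_{j+1}}(t_j)\}\le1 .$$
Hence $B_M\subseteq B_\infty$.

If $\beta\in B_2$ and $x_i'\beta\ge x_j'\beta$, then $P_{x_i}(Y_1\le t)\le P_{x_j}(Y_0\le t)$ for all $t$. So $Y_{1i}$ stochastically dominates an independent copy of $Y_{0j}$, which gives $P(Y_{1i}\ge Y_{0j}\mid x_i,x_j)\ge1/2$. The other inclusions are immediate.

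(b) Let $\Gamma_\infty(\beta)\le1$. We use the standard longest-path potential. Let $S_x(t)$ be the supremum of the sums in (2.1) over chains of all lengths that start at $t_0=t$ instead of $-\infty$ and satisfy $x_1'\beta\le x'\beta$. Then $S_x(t)$ is a nondecreasing function of $x'\beta$. For real $a\le b$,
$$P_x(Y_0>a)\le S_x(a)\le\min\Big\{1,\sum_{\tilde x}P_{\tilde x}(Y_0>a)\Big\},\tag{A.1}$$
$$L_x(a,b)\le S_x(a)-S_x(b)\le\sum_{\tilde x}P_{\tilde x}(a<Y_0\le b).\tag{A.2}$$

The lower bound in (A.1) uses the chain consisting of $x$ alone. The upper bounds use $\Gamma_\infty\le1$ and the disjointness of the intervals in a chain. For the lower bound in (A.2), put $x$ and the interval $(a,b]$ in front of a chain starting at $b$. For the upper bound, take a chain starting at $a$ and replace each $t_j$ by $\max\{t_j,b\}$.

Since $\mathcal X$ is finite, these bounds show that $G_x=1-S_x$ is a distribution function on $[0,\infty)$. The family $(G_x)$ satisfies Assumption M.

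By (A.2), $G_x(t)-P_x(Y_0\le t,D=1)$ is the distribution function of a measure with mass $P_x(D=0)$. By (A.1), it is at most $P_x(Y_0\le t,D=0)$. The quantile coupling therefore assigns this measure to $Y^*$ on $\{D=0\}$ in such a way that $Y^*\ge Y_0$. Put $C=Y_0$ on that event. On $\{D=1\}$, put $Y^*=Y_0$ and $C=\infty$. Then $Y^*$ has distribution $G_x$ and the data have law $P_x$. ∎

**Proof of Theorem 2.2.** (a) The event $Y_{1i}<Y_{0j}$ occurs exactly when both durations are uncensored and $U_i-U_j<(x_j-x_i)'\beta_0$. Take the supremum of its probability over pairs with $x_i'\beta\ge x_j'\beta$.

The other parts use two preliminary facts.

*An envelope bound.* The sets $\{\ell>z\}$, $z>0$, are nested intervals. Let $\omega(z)$ be their lengths. A window of length $t$ meets $\{\ell>z\}$ in length at most $\min\{\omega(z),t\}$. By nestedness, one window attains this bound for all $z$. Hence
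$$Q(t)=\int_0^{\max\ell}\min\{\omega(z),t\}\,dz .$$
So $Q$ is continuous and concave, and $\phi_r\uparrow\phi_\infty$.

Let $h_1\le\dots\le h_r$ lie in an interval of length $\Delta'$. Integrating over level sets gives
$$\int\max_j\ell(u-h_j)\,du=p+\sum_{j<r}Q(h_{j+1}-h_j)\le\phi_r(\Delta').\tag{A.3}$$
In the same way, the supremum over all shifts in that interval has integral $\phi_\infty(\Delta')$.

*A choice of scale.* Write $\Delta=\Delta(\beta)$ and $h_x=x'(\beta_0-\sigma\beta)$. Suppose that $\mathcal X$ is compact. Then $\Delta$ is the maximum of $z'\beta_0$ over the convex set $\mathcal X-\mathcal X$ subject to $z'\beta\le0$, and this constraint is strictly feasible. Lagrange duality gives a $\sigma\ge0$ for which the range of $h_x$ has length $\Delta$. By compactness, for each $\Delta'>\Delta$ there is a $\sigma>0$ for which the length is at most $\Delta'$.

If $\mathcal X=\mathbb R^k$, either $\beta=\beta_0$ or $\Delta=\infty$. In both cases take $\sigma=1$ and $\Delta'=\Delta$.

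(b) A chain with $t_{r-1}<0$ has sum one. Any other chain has sum $\sum_j\int_{I_j}\ell(s-x_j'\beta_0)\,ds$, where the $I_j$ are disjoint intervals in increasing order. The translates $I_j-\sigma x_j'\beta$ remain disjoint, because $x_j'\beta$ is nonincreasing in $j$. The sum is thus at most $\int\max_j\ell(u-h_{x_j})\,du\le\phi_r(\Delta')$. Letting $\Delta'\downarrow\Delta$ gives the upper bound.

Conversely, take $x,\tilde x$ with $x'\beta\ge\tilde x'\beta$ and $(\tilde x-x)'\beta_0=(r-1)v>0$. Space $x_1,\dots,x_r$ equally from $x$ to $\tilde x$. Let $[a,a+v]$ attain $Q(v)$, and put $t_j=\Lambda_0(x'\beta_0+a+jv)$ for $1\le j<r$. This chain has sum
$$\int_{-\infty}^{a+v}\ell+(r-2)Q(v)+\int_a^\infty\ell=p+(r-1)Q(v).$$
Taking the supremum over $x,\tilde x$ proves (b) for finite $r$. The case $r=\infty$ follows by taking limits.

(c) and (d). Suppose that $\mathcal S\subseteq\mathcal X$ and $\sigma>0$ satisfy $\int\sup_{x\in\mathcal S}\ell(u-h_x)\,du\le1$. Choose a density $g$ above this envelope. Let $Y^*=\Lambda_0(\sigma X'\beta+V)$, with $V\sim g$ independent of $X$. This satisfies Assumption T at $\beta$. For $x\in\mathcal S$, put $C=\infty$ with probability $\ell(V-h_x)/g(V)$, and $C=0$ otherwise. The resulting data have law $P_x$ for every $x\in\mathcal S$.

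If $\phi_\infty(\Delta)<1$, we can take $\mathcal S=\mathcal X$. Together with (b) and Theorem 2.1(a), this proves (c).

Under either condition of (d), we can take $\mathcal S$ to be any set of at most $r$ points, by (A.3) and $\phi_r\le rp$. A moment conditional on $x_1,\dots,x_r$ depends only on $P_{x_1},\dots,P_{x_r}$. Every valid inequality therefore holds at $\beta$. ∎

## B Proofs of Theorems 3.1 and 3.2

We first bound the critical value.

**Lemma B.1.** For $t>0$,
$$\Pr(\hat\Gamma^V_r>1+t)\le(24em/r)^r\exp\{-N\min(t^2/48,\ t/2)\}.$$

*Proof.* Let $\hat V_x$ be the empirical measure of the uniform draws in cell $x$. For an interval $H\subseteq[0,1]$, let $Z_x(H)$ be the supremum of $\hat V_x(I)-|I|$ over intervals $I\subseteq H$.

Let $M$ be the number of draws in $H$. Let $\kappa_M$ be the Kolmogorov distance between their empirical law and the uniform law on $H$, with $\kappa_0=0$. Then
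$$N_xZ_x(H)\le(M-N_x|H|)_++2M\kappa_M .$$
The Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990) states that $\Pr(M\kappa_M^2>s\mid M)\le2e^{-2s}$. It implies $E[e^{M\kappa_M^2}\mid M]\le3$.

For $0\le\lambda\le1$, use $2\lambda M\kappa_M\le M\kappa_M^2+\lambda^2M$ to obtain
$$Ee^{\lambda N_xZ_x(H)}\le3E\big[e^{\lambda^2M}\big(1+e^{\lambda(M-N_x|H|)}\big)\big]\le6e^{6\lambda^2N_x|H|}.$$
The last step uses $Ee^{sM}\le\exp\{N_x|H|(e^s-1)\}$ and the fact that both $e^{\lambda^2}-1$ and $e^{\lambda+\lambda^2}-1-\lambda$ are at most $6\lambda^2$. Replacing $\lambda$ by $\lambda N/N_x$ gives $Ee^{\lambda NZ_x(H)}\le6e^{6\lambda^2N|H|}$.

After padding with empty intervals, every sum in $\hat\Gamma_r^V$ has the form $\sum_{j=1}^r\hat V_{x_j}((u_{j-1},u_j])$, with distinct cells and $0=u_0\le\dots\le u_r=1$. Such a sum is at most $1+\sum_jZ_{x_j}(H_j)$, where
$$H_j=\big[\lfloor ru_{j-1}\rfloor/r,\ (\lfloor ru_j\rfloor+1)/r\big]\cap[0,1],\qquad\sum_j|H_j|\le2 .$$
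There are at most $(em/r)^r$ choices of cells and $4^r$ choices of $(H_j)$. For each choice, independence across cells gives
$$\Pr\Big(\sum_jZ_{x_j}(H_j)>t\Big)\le6^re^{12\lambda^2N-\lambda Nt}.$$
Take $\lambda=\min\{1,t/24\}$ and apply the union bound. ∎

**Proof of Theorem 3.1.** (a) Realize the data with $Y_i^*=G_{X_i}^{-1}(V_i)$, where the $V_i$ are i.i.d. uniform and $(G_x)$ satisfies Assumption M at $\beta$. Given a chain, let $u_0=0$, and let $u_j$ be the largest value of $G_{X_i}(t_j)$ in its $j$th cell or group. By Assumption M, the $u_j$ are nondecreasing, and each observation counted in the $j$th term satisfies
$$u_{j-1}\le G_{X_i}(t_{j-1})<V_i\le u_j .$$
Hence $\hat\Gamma_r(\beta)\le\hat\Gamma_r^V$ almost surely.

(b) Let $C_1=\max\{24,10+\log(1/\alpha)\}$. We have $(24em/r)^r\le e^{5N\rho^2}$ and $N\rho\ge N\rho^2\ge2$. Lemma B.1 gives
$$\Pr(\hat\Gamma_r^V>1+C_1\rho)\le e^{-(C_1/2-5)N\rho^2}\le\alpha,$$
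so $c_{1-\alpha}(\beta)\le1+C_1\rho$.

Take $C_0\ge4C_1$. Some chain of at most $r$ distinct cells has sum $1+\delta$ with $\delta\ge C_0\rho/2$. Its sample analog is unbiased and has variance at most $(1+\delta)/N$. By Chebyshev's inequality,
$$\Pr\nolimits_P(\beta\in\widehat{CS}_r)\le\frac{4(1+\delta)}{N\delta^2}\le\frac8{C_0^2}+\frac4{C_0}.$$
This is at most $\gamma$ for large $C_0$. ∎

The lower bound rests on a combinatorial construction. Write points of $\mathbb Z^2$ as (column, row). A *path* is a sequence of points with strictly increasing columns and nondecreasing rows. Let $\operatorname{len}(E)$ be the largest number of points on a path in $E$.

Let $\nu_0,\nu_1$ be laws on a countable set, and let $\|\cdot\|$ denote the $\ell_1$ norm. The *noisy image* of a random subset $E$ of a finite set of sites is an array indexed by those sites. Given $E$, its entries are independent, with law $\nu_1$ on $E$ and law $\nu_0$ elsewhere.

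**Lemma B.2.** For $\gamma\in(0,1)$ and $\eta>0$ there is a $\tau>0$ with the following property. For every $r\ge2$ there are positive integers $w\le h$ and $K\ge2$ with
$$w\le r^\eta,\qquad Kh\le r,\qquad J:=Kw\ge r/4,$$
and random subsets $E_0,E_1$ of the union of the blocks
$$\{(q-1)w+1,\dots,qw\}\times\{(q-1)h+1,\dots,qh\},\qquad q=1,\dots,K,$$
such that:

(i) $E_1$ always contains a path of $J$ points with strictly increasing rows;

(ii) $\Pr(\operatorname{len}(E_0)>J/2)\le\gamma$;

(iii) if $\|\nu_1-\nu_0\|\le\tau$, the laws of the noisy images of $E_0$ and $E_1$ are within $\ell_1$ distance $\gamma$.

The point of the lemma is that $\tau$ does not depend on $r$.

*Proof.* **Step 1: construction.** Let $b_d=2^d\lceil8/\gamma\rceil$, $g_d=b_d^4$ and $s_d=b_d^6$. A level-$d$ box has width $w_d$ and height $h_d$, where
$$w_0=h_0=1,\qquad w_d=s_dw_{d-1},\qquad h_d=(s_d+b_dg_d)h_{d-1}.$$
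Thus $1\le h_d/w_d=\prod_{l=1}^d(1+1/b_l)\le2$.

Tile a level-$d$ box by level-$(d-1)$ boxes, indexed from $(0,0)$. For $0\le a<b_d$, *track* $a$ consists of the tiles at positions $(t,t+ag_d)$, $0\le t<s_d$. The tracks are disjoint diagonals.

We define random patterns of types 0 and 1. At level $0$, type 0 is empty and type 1 is the single point. At level $d\ge1$, tiles outside the tracks are empty, and the tracks receive types as follows.

- In a pattern of type 1, one uniformly chosen track has type 1 and all others have type 0.
- In a pattern of type 0, all tracks have type 1 with probability $1/b_d$. Otherwise all have type 0.

Given these choices, the tiles of each track receive independent level-$(d-1)$ patterns of the track's type. By induction, a pattern of type 1 contains a path of $w_d$ points with strictly increasing rows.

**Step 2: patterns of type 0 have short paths.** Let $e_d$ be the expectation of $\operatorname{len}/w_d$ for type 0, so that $e_0=0$. Drop the subscript from $b_d,g_d,s_d$, and condition on all tracks having type 0. Let $\xi_{t,a}$ be $\operatorname{len}/w_{d-1}$ for tile $t$ of track $a$. These variables are i.i.d. in $[0,1]$ with mean $e_{d-1}$.

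Divide the values of $t$ into $s/g$ runs of $g$ consecutive integers. Along a path, both $t$ and $t+ag$ are nondecreasing. Within a run, $t$ changes by less than $g$, so $a$ cannot decrease.

Consequently, at most $b$ values of $t$ in a run involve more than one track, and each contributes at most $w_{d-1}$ points. The values at which only track $a$ is used lie in an interval $I_a$, and these intervals can be taken disjoint. In units of $w_{d-1}$, the run contributes at most
$$b+\sum_a\sum_{t\in I_a}\xi_{t,a}\le b+ge_{d-1}+2\sum_a\max_t|Z_a(t)|,$$
where $Z_a$ is the partial-sum process of $\xi_{t,a}-e_{d-1}$ over the run.

Doob's $L^2$ inequality gives $E\max_t|Z_a(t)|\le\sqrt g$. The right side therefore has expectation at most $b+ge_{d-1}+2b\sqrt g\le g(e_{d-1}+3/b)$. The event excluded by the conditioning has probability $1/b$. Hence $e_d\le e_{d-1}+4/b_d$, and
$$e_d\le4/b_0\le\gamma/2\quad\text{for all }d.\tag{B.1}$$

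**Step 3: the distance is squared at each level.** Let $\tau_d$ be the $\ell_1$ distance between the laws of the noisy images of the two types at level $d$. Let $R_0$ and $R_1$ be the laws of the image of one track of type 0 and type 1. Put $\Xi=R_1-R_0$, so that $\|\Xi\|\le s\tau_{d-1}$.

For a set $A$ of tracks, let $\Xi_A$ be the product measure with factor $\Xi$ on $A$ and factor $R_0$ elsewhere. Apart from a common factor for the empty tiles, the two laws at level $d$ are
$$\text{type 1: }\ \Xi_\emptyset+\frac1b\sum_{|A|=1}\Xi_A,\qquad\quad\text{type 0: }\ \Xi_\emptyset+\frac1b\sum_{|A|\ge1}\Xi_A .$$
The terms of first order cancel. If $bs\tau_{d-1}\le1$, then
$$\tau_d\le\frac{(1+\|\Xi\|)^b-1-b\|\Xi\|}{b}\le bs^2\tau_{d-1}^2=b_d^{13}\tau_{d-1}^2 .$$

Put $u_d=b_{d+2}^{13}\tau_d$. If $u_{d-1}\le1$, the condition $bs\tau_{d-1}\le1$ holds, and $b_db_{d+2}=b_{d+1}^2$ gives $u_d\le u_{d-1}^2$. Thus $\tau_0\le b_2^{-13}/2$ implies
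$$\tau_d\le2^{-2^d}\quad\text{for all }d.\tag{B.2}$$

**Step 4: choice of level.** Let $d$ be the smallest nonnegative integer with $2^{-2^d}\le\gamma/r$. As $r\to\infty$, we have $d=O(\log\log r)$ and $\log h_d=O((\log\log r)^2)$. So there is an $r_0=r_0(\gamma,\eta)$ such that $h_d\le\min\{r^\eta,r/2\}$ for $r\ge r_0$. For $r<r_0$, use $d=0$ instead.

Set $w=w_d$, $h=h_d$, $K=\lfloor r/h\rfloor$ and $\tau=\min\{b_2^{-13}/2,\ \gamma/r_0\}$. Then $K\ge2$ and $J\ge Kh/2\ge r/4$. Form $E_0$ and $E_1$ by filling the $K$ blocks with independent patterns of type 0 and type 1, respectively.

Part (i) follows from Step 1. Since $\operatorname{len}$ is additive over the blocks, part (ii) follows from (B.1) and Markov's inequality. The distance in part (iii) is at most $K\tau_d$. This is at most $\gamma$, by (B.2) if $r\ge r_0$ and by the choice of $\tau$ otherwise. ∎

The next lemma turns arrays of probabilities into duration models.

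**Lemma B.3.** Let $\mathcal X$ be finite and $\tilde\beta\in B$ tie-free. Suppose that $P_x$ puts mass $p_{xi}$ on $(Y_0,D)=(i,1)$ for $1\le i\le J$, and its remaining mass on $(0,0)$. Let $\lambda>0$. Suppose that numbers $G_x(i)$ are nonincreasing in $x'\tilde\beta$ and satisfy
$$G_x(0)=0,\qquad G_x(J)\le1,\qquad G_x(i)-G_x(i-1)\ge\max\{\lambda,p_{xi}\}.$$
Then $\tilde\beta\in B_M(P)$. If also $|G_x(i)-G_{\tilde x}(i)|\le\lambda$ for all $x,\tilde x,i$, then $\tilde\beta\in B_T(P)$.

*Proof.* Give $Y^*$ the distribution $G_x$ on $\{1,\dots,J+1\}$, with $G_x(J+1)=1$. Given $Y^*=i\le J$, put $C=\infty$ with probability $p_{xi}/\{G_x(i)-G_x(i-1)\}$. In all other cases put $C=0$. This generates $P$ under Assumption M.

The additional condition gives $\max_xG_x(i-1)\le\min_xG_x(i)$. Choose $M$ larger than the length of the range of $x'\tilde\beta$. The points $iM-x'\tilde\beta$, $0\le i\le J$, are then distinct, and $G_x(i)$ is nondecreasing along them. Interpolation gives a distribution function $F$ with $F(iM-x'\tilde\beta)=G_x(i)$. Assumption T holds with $U\sim F$ and $\Lambda(z)=\min\{J+1,\max\{1,\lceil z/M\rceil\}\}$. ∎

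**Proof of Theorem 3.2.** Apply Lemma B.2 with $\gamma/2$ in place of $\gamma$. In both parts of the theorem, $\rho\le1$. Let $c\le\epsilon/8$ be a constant to be fixed in Step 4, and put
$$\delta=c\rho,\qquad\lambda=(1-\delta)/J,\qquad\mu=2\delta/J .$$
Then $J\lambda+J\mu/2=1$ and $\lambda\ge1/(2J)$. In part (a) we also have $\delta w\le c$, and hence
$$\mu w\le\lambda.\tag{B.3}$$

**Step 1: two priors.** Identify the cells with their labels $1,\dots,m$, in decreasing order of $x'\beta$. Let $R=\lfloor m/r\rfloor$. Assign cells $(j-1)R+1,\dots,jR$ to row $j$, for $j\le Kh$. Let $q(x)$ be the block containing the row of $x$, with $q(x)=K+1$ for unassigned cells. Column $i$ represents duration $i$. Call $(x,i)$ *active* if column $i$ belongs to block $q(x)$.

Draw $E=E_0$ under prior 0 and $E=E_1$ under prior 1. For each $(i,j)\in E$, independently choose a uniform cell $x$ of row $j$ and set $a_{xi}=1$. All other $a_{xi}$ are zero. Define $P$ as in Lemma B.3, with
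$$p_{xi}=\begin{cases}\lambda+\mu a_{xi}&\text{if }(x,i)\text{ is active},\\(1-\epsilon/2)\lambda&\text{otherwise.}\end{cases}$$

An unassigned cell has censoring probability $\delta+J\lambda\epsilon/2$. An assigned cell has censoring probability
$$\sum_{i:\,(x,i)\text{ active}}(\kappa-\mu a_{xi}),\qquad\text{where }w\kappa=\delta+(J-w)\lambda\epsilon/2 .\tag{B.4}$$
Since $J\ge2w$, we have $\kappa\ge\epsilon/(4J)\ge\mu$. So each $P_x$ is a probability law, and its censoring probability is at most $\delta+\epsilon/2\le\epsilon$.

**Step 2: every draw is compatible with $-\beta$.** Put
$$G_x(i)=i\lambda+\mu\min\{w,\ (i-(q(x)-1)w)_+\}.$$
This is nonincreasing in the label, and hence in $x'(-\beta)$. Its increments are $\lambda+\mu$ at active pairs and $\lambda$ elsewhere. Also $G_x(J)\le J\lambda+\mu w\le1$, and values at different cells differ by at most $\mu w$. Lemma B.3 gives $-\beta\in B_M(P)$. Under (B.3) it gives $-\beta\in B_T(P)$.

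**Step 3: the priors differ in their compatibility with $\beta$.** Under prior 1, Lemma B.2(i) provides cells $x_1<\dots<x_J$ with $a_{x_ii}=1$. Take $t_i=i$ for $1\le i<J$. Since $J\le r$,
$$\Gamma_r(\beta)\ge J(\lambda+\mu)=1+c\rho .$$

Now suppose that $\operatorname{len}(E)\le J/2$, which has probability at least $1-\gamma/2$ under prior 0. Let $A_q$ be the set of points $(i,x)$ with $a_{xi}=1$ and $i$ in block $q$. Put $S_x(0)=0$, and for $i$ in block $q$ put
$$S_x(i)=\sum_{l<q}\operatorname{len}(A_l)+\operatorname{len}\big(\{(\tilde\imath,\tilde x)\in A_q:\ \tilde\imath\le i,\ \tilde x\le x\}\big).$$

The function $S_x(i)$ is nondecreasing in $x$ and varies by at most $w$ across cells. Appending $(i,x)$ to a path when $a_{xi}=1$ shows that $S_x(i)-S_x(i-1)\ge a_{xi}$ within a block. At the first column of a block, the same inequality is immediate from the definition. Replacing cells by their rows maps paths in $\bigcup_qA_q$ to paths in $E$, so $S_x(J)\le J/2$.

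Lemma B.3 therefore applies to $G_x(i)=i\lambda+\mu S_x(i)$ and gives $\beta\in B_M(P)$. Under (B.3) it gives $\beta\in B_T(P)$.

**Step 4: the samples are indistinguishable.** We use an auxiliary experiment. In each assigned cell, split the censored outcome into $w$ distinguishable outcomes with the probabilities in (B.4). Let the cell sizes be independent Poisson variables with mean $6N$.

Given $(a_{xi})$, all outcome counts are then independent. An active pair has two Poisson counts, with means $6N(\lambda+\mu a_{xi})$ and $6N(\kappa-\mu a_{xi})$. The other counts have laws that do not depend on $(a_{xi})$.

For a site $(i,j)$ of a block, collect the $2R$ counts from column $i$ and the cells of row $j$. These vectors form a noisy image of $E$. Under $\nu_0$ no cell is perturbed, and under $\nu_1$ one uniformly chosen cell is perturbed.

The likelihood ratio of a Poisson law with mean $z+v$ to one with mean $z$ has second moment $e^{v^2/z}$ under the latter. Likelihood ratios for different cells are independent under $\nu_0$ and have mean one. Hence
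$$\|\nu_1-\nu_0\|^2\le\chi^2(\nu_1,\nu_0)=\frac{e^{\zeta}-1}{R},\qquad\zeta=6N\mu^2\Big(\frac1\lambda+\frac1\kappa\Big)\le\frac{144N\delta^2}{\epsilon J}.$$
Since $J\ge r/4$ and $m/r\le2R$, we have $\zeta\le\theta\log(2eR)$ with $\theta=576c^2/\epsilon$. For $\theta\le1$, convexity gives $(2eR)^\theta-1\le2eR\theta$, so $\|\nu_1-\nu_0\|^2\le2e\theta$.

Fix $c$ small enough that $\theta\le\min\{1,\tau^2/(2e)\}$. By Lemma B.2(iii), the two mixture laws of the counts are within $\ell_1$ distance $\gamma/2$. The counts are sufficient, so the probability of any event in the auxiliary experiment differs by at most $\gamma/4$ between the priors.

We now return to fixed sample sizes. From $\rho\le1$ we get $N\ge r\log(em/r)\ge\log m$. A Poisson variable $Z$ with mean $6N$ satisfies $\Pr(Z<N)\le e^NEe^{-Z}\le e^{-2N}$. Thus the event $\Omega$ that every cell has at least $N$ observations has probability at least $1-e^{-N}\ge1/2$.

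On $\Omega$, keep the first $N$ observations of each cell, merge the censored outcomes, and compute $CS$. The cell sizes are independent of the prior and of the sequences of draws. Hence, conditionally on $\Omega$, this reproduces the original experiment. Let $\pi_0$ and $\pi_1$ be the averages of $\Pr_P(\beta\in CS)$ under the two priors. Considering the event $\Omega\cap\{\beta\in CS\}$ gives
$$\Pr(\Omega)\,|\pi_1-\pi_0|\le\gamma/4,\qquad\text{so}\qquad|\pi_1-\pi_0|\le\gamma/2 .$$

By Step 3 and the coverage requirement, $\pi_0\ge(1-\alpha)(1-\gamma/2)$. Therefore $\pi_1\ge1-\alpha-\gamma$, and some $P$ in the support of prior 1 satisfies $\Pr_P(\beta\in CS)\ge1-\alpha-\gamma$. By Steps 1–3, this $P$ has all the other stated properties. ∎
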